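# Total Variation Analysis: From the Airy and Pearcey Processes to the Sine Process on Growing Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuschel and Venker expanded the extended Airy and Pearcey kernels around the extended sine kernel on fixed space-time windows at distance $a$ from the edge or cusp. We determine how far such a window can grow. For convex windows of fixed shape and size $R$, as $a,R\to\infty$, the total variation distance to the extended sine process is asymptotic to $\operatorname{erf}(cR^2/N)$. Here $N=a^{3/2}$ for the Airy process, $N=a^{4/3}$ for the Pearcey process, and $c$ is given by a Dirichlet energy. For $R\gg\sqrt N$ the laws become singular, and no time-dependent shift or dilation of the sine process prevents this.

## 1. Introduction and Statement of Results

Far from an edge or a cusp, non-intersecting Brownian motions look as they do in the bulk. Neuschel and Venker [12] quantified this by complete asymptotic expansions of the extended Airy and Pearcey kernels, valid on compact sets of the rescaled variables. How large can the region of observation be before the paths in it reveal the edge or cusp? We answer this question by computing the asymptotics of the total variation distance, including the constant.

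Put $p_t(x)=1(t>0)(4\pi t)^{-1/2}e^{-x^2/4t}$. The *extended Airy kernel* is
$$
\frac1{(2\pi i)^2}\int d\zeta\int d\omega\,
\frac{e^{\zeta^3/3-\tau'\zeta^2-u'\zeta-\omega^3/3+\tau\omega^2+u\omega}}{\zeta-\omega}-p_{\tau-\tau'}(u-u'),
$$
where $\zeta$ runs upwards along the rays of arguments $\pm\pi/3$, and $\omega$ upwards along those of arguments $\pm2\pi/3$. The *extended Pearcey kernel* is
$$
\frac1{(2\pi i)^2}\int_{i\mathbb R}d\zeta\int d\omega\,
\frac{e^{-\zeta^4/4-\tau'\zeta^2/2-u'\zeta+\omega^4/4+\tau\omega^2/2+u\omega}}{\zeta-\omega}-p_{(\tau-\tau')/2}(u-u'),
$$
where $\omega$ runs from $\pm\infty e^{i\pi/4}$ to $0$ and from $0$ to $\pm\infty e^{-i\pi/4}$. Each kernel defines a space-time determinantal process. We write $\mathbb P^a$ for its law in the following coordinates $(x,t)$, which are those of [12].

| | position $u$ | time $\tau$ | $N$ | $\gamma$ |
|---|---|---|---|---|
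| Airy | $-a+a^{-1/2}x$ | $a^{-1}t$ | $a^{3/2}$ | $-\frac14$ |
| Pearcey | $a+a^{-1/3}\big(\frac2{\sqrt3}x-\frac43t\big)$ | $\frac83a^{-2/3}t$ | $a^{4/3}$ | $\frac29e^{-i\pi/6}$ |

We identify $(x,t)$ with the complex number $z=x+2it$. In both cases the limit as $a\to\infty$ is the *extended sine process* $\mathbb P^{\rm sine}$, with kernel $K(z-z')$, where
$$
K(z)=e^t\Big(\frac1{2\pi}\int_{-1}^1e^{ikx-tk^2}\,dk-p_t(x)\Big).
$$

For a bounded open set $G\subset\mathbb C$, let $d_G(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$. Here $A$ ranges over the $\sigma$-field generated by the particle counts on all horizontal segments in $G$. For continuous non-intersecting paths, this amounts to observing all pieces of paths in $G$. Equivalently, $d_G$ is the supremum of the distances obtained by observing $G$ at finitely many times.

The shape of the window enters through the energy
$$
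\mathcal E(D)=\inf\Big\{\int_{\mathbb C}|\nabla g|^2\,dA:\ g\in C_c^\infty(\mathbb C),\ g(w)=\Re(\gamma w^2)\text{ near }\overline D\Big\},
$$
where $dA$ is planar Lebesgue measure.

**Theorem 1.1.** *Let $D\subset\mathbb C$ be bounded, open and convex, with $0\in D$. In both the Airy and the Pearcey case,*
$$
d_{RD}(\mathbb P^a,\mathbb P^{\rm sine})=(1+o(1))\operatorname{erf}\Big(\frac{R^2}{N}\sqrt{\frac{\mathcal E(D)}{8\pi}}\Big)
\tag{1.1}
$$
*as $a\to\infty$ and $R\to\infty$, at arbitrary relative speed. In particular, the distance tends to $0$ if and only if $R^2/N\to0$, and to $1$ if and only if $R^2/N\to\infty$.*

*Remark 1.2.* The unit disc has $\mathcal E=4\pi|\gamma|^2$. On the window $x^2+4t^2<R^2$, the two distances are therefore asymptotic to
$$
\operatorname{erf}\Big(\frac{R^2}{4\sqrt2\,a^{3/2}}\Big)\quad\text{(Airy)},\qquad
\operatorname{erf}\Big(\frac{\sqrt2\,R^2}{9\,a^{4/3}}\Big)\quad\text{(Pearcey)}.
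$$
In the original variables, the critical window has width of order $a^{1/4}$ and duration of order $a^{-1/4}$ for the Airy process. For the Pearcey process these orders are $a^{1/3}$ and $1$.

Since the relative speed in (1.1) is arbitrary, the distance on every sufficiently large fixed window has exact order $1/N$. Thus the rate found in [12] for kernels also holds for the laws of the paths, and cannot be improved.

*Remark 1.3.* Let $D$ be the ellipse with boundary $e^{i\theta}(A\cos s+iB\sin s)$. Extending $\Re(\gamma w^2)$ harmonically to the exterior by the Joukowski map gives
$$
\mathcal E(D)=\pi|\gamma|^2AB(A+B)^2+\frac\pi2\big(\Re(\gamma e^{2i\theta})\big)^2(A^2-B^2)^2 .
$$
In two directions, which are $x=\pm2t$ in the Airy case, the energy tends to zero with $B$. A diagonal argument then gives increasingly thin ellipses, of diameter much larger than $\sqrt N$, on which the distance tends to zero. So the shape has to be fixed for the threshold to hold.

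The threshold does not depend on the chosen centring and scaling.

**Theorem 1.4.** *Let $D$ be as in Theorem 1.1, and let $a\to\infty$ and $R^2/N\to\infty$. Then $d_{RD}(\mathbb P^a,\mathbb Q)\to1$, uniformly over all processes $\mathbb Q$ whose configuration at each time $t$ is a stationary sine process of some deterministic intensity $\rho(t)$.*

This covers arbitrary deterministic time changes and time-dependent shifts and dilations. It does not cover nonlinear changes of the space variable, which alter the quadratic variation of the paths.

The upper bound in (1.1) rests on an inequality that converts kernel estimates into total variation estimates, uniformly in the number of observation times. Put
$$
\mathcal L=\partial_t-\partial_x^2-1,\qquad \mathcal L^*=-\partial_t-\partial_x^2-1.
$$
We call a smooth real function $\Delta(z,z')$ *caloric* if $\mathcal L_z\Delta=\mathcal L^*_{z'}\Delta=0$.

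**Theorem 1.5.** *Let $D,O\subset\mathbb C$ be bounded and open, with $\overline D\subset O$. There are numbers $\varepsilon_R\to0$ such that, for large $R$, every space-time determinantal process $\mathbb P$ whose kernel on $RO\times RO$ is $K(z-z')+\Delta(z,z')$, with $\Delta$ caloric, satisfies*
$$
d_{RD}(\mathbb P,\mathbb P^{\rm sine})\le\varepsilon_RR^2\sup_{RO\times RO}|\Delta| .
$$

We close the introduction with related work. The dynamical edge-to-bulk limit appears in Forrester, Nagao and Honner [6]. Valkó and Virág [14] proved weak convergence at one time for all $\beta$. The closest work is [12], from which we take the steepest descent representation of the kernels.

At a single time, Meckes and Meckes [11] and Cai and Taljan [3] compare the laws of particle counts by Hilbert–Schmidt and trace norms. Bittel, Mele, Eisert and Leone [2] prove a trace norm bound for entire free-fermion states. These inequalities require Hermitian kernels, and extended kernels are not Hermitian.

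Gaussian free field fluctuations are known for many non-colliding processes [5], and for the Airy line ensemble by Dimitrov, Fu and Zhou [4]. They suggest an interpretation of (1.1): its right side is the distance between a free field, observed on $RD$ up to a constant, and its shift by $\Re(\gamma z^2)/(\pi N)$. Convergence of the height field can only give lower bounds on total variation. Theorem 1.1 also says that no microscopic observable does better to leading order, although the first correction in [12] has an oscillating microscopic part. We are not aware of an earlier total variation result for these two transitions in space-time.

## 2. Proofs

We show that inside the window, $\mathbb P^a$ is close to the sine process tilted by a potential outside the window. The tilt is asymptotically Gaussian, and optimising the potential gives $\mathcal E(D)$.

Throughout, $\lambda=R^2/N$ and $w=\xi+i\eta=z/R$. Test functions are real, and space-time kernels are composed with respect to $dx\,dt$. We have $\mathcal LK=-\delta_0$ and
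$$
|K(z)|\le\frac C{|z|},\qquad K(z)=2\Re\frac{e^{ix}}{2\pi iz}+O(|z|^{-2}).
\tag{2.1}
$$
Indeed, $K(z)=\frac1{2\pi}\int_{|k|<1}e^{ikx-t(k^2-1)}dk$ for $t\le0$, and for $t>0$ it is minus the same integral over $|k|>1$. Integration by parts at $k=\pm1$ gives (2.1) for $|z|\ge1$. For $|z|\le1$, use $p_t(x)\le C/(|x|+\sqrt{|t|})$.

### 2.1. Contribution from the saddle points

For a function $\varphi$, put
$$
\Theta_\varphi(z,z')=2\Re\Big(e^{i(x-x')}\,\frac{e^{\varphi(z)-\varphi(z')}-1}{2\pi i(z-z')}\Big).
$$

**Lemma 2.1.** *The process $\mathbb P^a$ has a kernel $K^a$ such that $K^a-K$ is caloric. For fixed $M$ and $a\to\infty$, uniformly in $|z|,|z'|\le M\sqrt N$,*
$$
K^a(z,z')=K(z-z')+\Theta_{\varphi_0}(z,z')+O(1/N),\qquad\varphi_0(z)=i\gamma z^2/N.
$$

*Proof.* In the Airy case let $f(\zeta)=\zeta^3/3+\zeta$. In the Pearcey case let $f(\zeta)=-F(\frac12+\frac{\sqrt3}2\zeta)$, where $F(\zeta)=\zeta^4/4+\zeta$. In both cases $f'(\pm i)=0$ and $1/(2f''(i))=i\gamma$.

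The exact contour deformations in [12, Section 2] give, after a conjugation of the kernel,
$$
K^a-K=\frac1{(2\pi i)^2}\int_Sd\zeta\int_Td\omega\,
\frac{e^{N(f(\zeta)-f(\omega))+x\omega+t(\omega^2+1)-x'\zeta-t'(\zeta^2+1)}}{\zeta-\omega}.
$$
Here $S=S_+\cup S_-$ and $T=T_+\cup T_-$, where $S_\pm$ and $T_\pm$ are the paths of steepest descent and ascent of $f$ through $\pm i$. At $i$, the direction of $T_+$ is $i$ times that of $S_+$. The lower paths are the reflections of the upper ones, with reversed orientation. The formula shows that $K^a-K$ is caloric.

On $S_\pm$ we have $\Re(f(\zeta)-f(i))\le-c|\zeta\mp i|^2$, and on $T_\pm$ we have $\Re(f(\omega)-f(i))\ge c|\omega\mp i|^2$. For $\omega=\pm i+q$,
$$
x\omega+t(\omega^2+1)=\pm ix+q(x\pm2it)+tq^2 .
$$
Hence the numerator is bounded by $Ce^{-c'N(|p|^2+|q|^2)}$, where $p,q$ are the displacements of $\zeta,\omega$ from their saddles. The paths $S_\pm$ and $T_\mp$ are at positive distance, so these pairs contribute $O(1/N)$. The contributions of $S_+\times T_+$ and $S_-\times T_-$ are complex conjugate.

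Up to an exponentially small error, restrict $S_+\times T_+$ to a neighbourhood of $(i,i)$. Substitute $\zeta=\Phi(r)$ and $\omega=\Phi(is)$, where $\Phi$ is conformal and $f(\Phi(r))=f(i)-r^2$. Then $\beta=\Phi'(0)$ satisfies $\beta^2=-4i\gamma$. With $\varrho^2=r^2+s^2$,
$$
\frac{d\zeta\,d\omega}{\zeta-\omega}=\frac{i\beta\,dr\,ds}{r-is}\,(1+O(\varrho)),
$$
and the exponent is $-N\varrho^2+i(x-x')+\beta(isz-rz')+O(\sqrt N\varrho^2)$. The error terms contribute at most
$$
C\iint e^{-cN\varrho^2}(1+\sqrt N\varrho)\,dr\,ds=O(1/N).
$$
What remains is $e^{i(x-x')}I$, where
$$
I=\frac{i\beta}{(2\pi i)^2}\iint_{\mathbb R^2}\frac{e^{-N(r^2+s^2)+\beta(isz-rz')}}{r-is}\,dr\,ds .
$$
This entire function of $(z,z')$ vanishes for $z'=-z$, by integration over the polar angle. A Gaussian integration gives
$$
(\partial_z+\partial_{z'})I=\frac\gamma{\pi N}e^{\varphi_0(z)-\varphi_0(z')}.
$$
These two properties determine $I$, and $(e^{\varphi_0(z)-\varphi_0(z')}-1)/(2\pi i(z-z'))$ has both. ∎

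### 2.2. A finite system and two energy bounds

Let $\Lambda=\pi(n+\frac12)$, and let $h=-\partial_x^2-1$ on $[-\Lambda/2,\Lambda/2]$ with Dirichlet conditions. Its eigenfunctions are
$$
e_k(x)=\sqrt{2/\Lambda}\,\sin k(x+\Lambda/2),\qquad k\in\tfrac\pi\Lambda\mathbb N,
$$
with eigenvalues $k^2-1$. The projection $P=1(h<0)$ has rank $n$. We use two counting facts:

- For $\delta\le1$, the projection $W_\delta=1(|h|\le\delta)$ has rank at most $4\delta\Lambda/\pi$, so $W_\delta(x,x)\le3\delta$.
- For $p\in\frac\pi\Lambda\mathbb N$, there are at most $p\Lambda/\pi$ pairs $l<1<k$ with $k-l=p$, with equality if $p<1$.

Identify the fermionic Fock space with $\bigoplus_mL^2(\{x_1<\dots<x_m\})$, a space of functions of finite configurations $\mathbf x$. Write $d\Gamma$ for second quantisation. The operator $H=d\Gamma(h)-\operatorname{tr}(hP)$ is nonnegative. Its ground state $\Omega\ge0$ is the Slater determinant of the modes $k<1$. By the Karlin–McGregor formula, $e^{-tH}$ has a nonnegative kernel. Its Doob transform by $\Omega$ is a stationary process $\mathbb P_n$ of $n$ continuous non-intersecting paths $x_j(t)$.

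The bosonic and fermionic annihilation operators act on this same space:
$$
(b(x)\Psi)(\mathbf x)=\Psi(\mathbf x\cup\{x\}),\qquad
(c(x)\Psi)(\mathbf x)=(-1)^{\#\{j:x_j<x\}}\Psi(\mathbf x\cup\{x\}).
\tag{2.2}
$$
For an interval $J$, put $b(J)=\int_Jb(x)\,dx$.

Let $V(z)=R^{-1}v(z/R)$, where $v$ ranges over a fixed bounded subset of $C_c^\infty(\mathbb C)$, and write $V_t$ for $V$ at time $t$. Fix $L$ so large that the box $Q=\{|x|\le\lceil LR\rceil,\ |t|\le LR\}$ contains all windows and supports under consideration in its interior. From now on $R$ is large, and **$n$ is taken large after $R$ and $a$ have been fixed**. Constants do not depend on $n$, $R$ or $a$.

Let $\mathcal T(t,s)$ be the propagator of $\partial_t+H(t)$, where $H(t)=H+d\Gamma(V_t)-\operatorname{tr}(PV_t)$. By the Feynman–Kac formula, it has a nonnegative kernel and describes the law
$$
d\mathbb P_V=Z^{-1}e^{Y_V}d\mathbb P_n,\qquad
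Y_V=-\int\Big(\sum_jV_t(x_j(t))-\operatorname{tr}(PV_t)\Big)dt .
$$
Here $Z=\langle\Omega,\mathcal T(LR,-LR)\Omega\rangle$, and $Z\ge1$ by Jensen's inequality.

For operators attached to times in $(-LR,LR)$, define $\langle\cdots\rangle_V$ by inserting them into this matrix element at their times and dividing by $Z$. Reordering fermionic operators produces the usual sign. At equal times, creation operators stand on the left. Wick's theorem [1] states that
$$
\Big\langle\prod_{i=1}^mc^*(z_i')c(z_i)\Big\rangle_V=\det[K_V(z_i,z_j')],\qquad K_V(z,z'):=\langle c^*(z')c(z)\rangle_V .
\tag{2.3}
$$
In particular, $\mathbb P_V$ is determinantal with kernel $K_V$.

For $V=0$ the kernel is $K_n(z,z')=[e^{-(t-t')h}(P-1(t>t'))](x,x')$. Riemann sums and the method of images show that $K_n-K$ is caloric on $Q\times Q$ and tends to zero there uniformly. In general, $(\mathcal L+V)K_V=-\delta$, with $PK_V=0$ at the final time and $(1-P)K_V=0$ at the initial time. This and the adjoint statement give
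$$
K_V=K_n+K_nVK_V=K_n+K_VVK_n .
\tag{2.4}
$$

Part (i) of the next lemma follows the method of Frank, Lewin, Lieb and Seiringer [7]. Part (ii) is a form of the absence of condensation for impenetrable bosons [10]. Its proof combines a commutator argument in the spirit of [13] with the test functions used for number rigidity [8].

**Lemma 2.2.** *Let $\Psi$ be a unit vector with $E=\langle\Psi,H\Psi\rangle<\infty$.*

*(i) We have $|\langle\Psi,(H(t)-H)\Psi\rangle|\le E/2+C/R$.*

*(ii) For every $\epsilon>0$ there is $C_\epsilon$ such that, for every unit interval $J$ and $n\ge n_0(\epsilon,J)$,*
$$
|\langle\Psi,b(J)\Psi\rangle|\le\epsilon+C_\epsilon\sqrt E .
$$

*Proof.* Let $0\le\varrho\le1$ be the one-particle density matrix of $\Psi$. Put
$$
B=\varrho-P,\qquad B_0=P^\perp\varrho P^\perp+P(1-\varrho)P .
$$
Then $\operatorname{tr}(|h|B_0)=E$, and $\varrho^2\le\varrho$ gives $B^2\le B_0\le1$.

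(i) Take $\delta=8\|V\|_\infty=O(1/R)$ and $W=W_\delta$. Then
$$
|V_t|\le2W|V_t|W+2W^\perp|V_t|W^\perp\le2W|V_t|W+|h|/4 .
$$
Since $\|V_t\|_{L^1}\le C$, the diagonal blocks of $B$ with respect to $P$ contribute at most $\operatorname{tr}(|V_t|B_0)\le C/R+E/4$ to $|\operatorname{tr}(V_tB)|$.

By Cauchy–Schwarz and $\operatorname{tr}(|h|B^2)\le E$, the off-diagonal blocks contribute at most $2\sqrt{E\Sigma}\le E/4+4\Sigma$, where
$$
\Sigma=\sum_{l<1<k}\frac{|\langle e_k,V_te_l\rangle|^2}{k^2-l^2}.
$$
With $p=k-l$, the matrix element is $O(\Lambda^{-1}(1+Rp)^{-2})$ and $k^2-l^2\ge p$. The second counting fact gives $\Sigma\le C\Lambda^{-1}\sum_p(1+Rp)^{-4}\le C/R$.

(ii) Write $b=b(J)$. Cauchy–Schwarz and the same splitting with $W_1$ give
$$
\|b\Psi\|^2\le\operatorname{tr}(1_J\varrho)\le6+2E,\qquad\|b^*\Psi\|^2=\|b\Psi\|^2+1 .
\tag{2.5}
$$
This settles the case $E\ge1$, so assume $E\le1$.

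For a sine process of any intensity, Plancherel's theorem gives
$$
\operatorname{Var}\sum_jF(x_j)\le\frac1{4\pi^2}\int|p|\,|\hat F(p)|^2dp .
\tag{2.6}
$$
A logarithmic cutoff provides $F\in C_c^\infty(\mathbb R)$, equal to $1$ on $J$, for which the right side is less than $\epsilon^2$. For different $J$ we use translates of one $F$. Then $A=d\Gamma(F)-\operatorname{tr}(PF)$ satisfies $\|A\Omega\|\le\epsilon$ for large $n$.

Let $W=W_\delta$, with $\delta$ to be chosen. The operator $FW$ has Hilbert–Schmidt norm $O_F(\sqrt\delta)$ as a map into $H^1_0$ of an interval containing $\operatorname{supp}F$. The embedding of that space into $L^2$ is Hilbert–Schmidt. Thus $FW$ has trace norm $O_F(\sqrt\delta)$. On fermionic Fock space, $\|d\Gamma(\cdot)\|$ is bounded by the trace norm. We may therefore fix $\delta=\delta(\epsilon)$ so that
$$
A'=d\Gamma(W^\perp FW^\perp)-\operatorname{tr}(PF)\quad\text{satisfies}\quad\|A-A'\|\le\epsilon .
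$$

Let $\Psi_1=1(H\le\delta)\Psi$. Changing the occupation of a mode costs energy $|k^2-1|$, so in $\Psi_1$ all modes outside $W$ are occupied exactly as in $\Omega$. Since $A'$ acts only on those modes, $\|A'\Psi_1\|=\|A'\Omega\|\,\|\Psi_1\|$. Hence $\|A\Psi_1\|\le3\epsilon$.

As $F=1$ on $J$, we have $b=bA-Ab$. By (2.5), $|\langle\Psi_1,b\Psi_1\rangle|\le C\epsilon$. Finally, $\|\Psi-\Psi_1\|\le\sqrt{E/\delta}$, so (2.5) gives $|\langle\Psi,b\Psi\rangle|\le C\epsilon+C\sqrt{E/\delta}$. Renaming $\epsilon$ completes the proof. ∎

Part (i) gives $H(t)\ge-C/R$, and hence $\|\mathcal T(t,s)\|\le C$. A fermionic operator smeared with a function has operator norm equal to the $L^2$ norm of that function. Therefore
$$
1\le Z\le C,\qquad\|K_V(t,t')\|_{L^2\to L^2}\le C,
\tag{2.7}
$$
where $K_V(t,t')$ is the spatial operator at two fixed times.

### 2.3. From kernels to laws

**Proposition 2.3.** *Let $D,O$ be bounded and open, with $\overline D\subset O$, and let $V$ vanish on $RO$. Suppose that $\mathbb P$ has kernel $K_V+\Delta$ on $RO\times RO$, with $\Delta$ caloric. For $n\ge n_0(R)$,*
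$$
d_{RD}(\mathbb P,\mathbb P_V)\le\varepsilon_RR^2\|\Delta\|_\infty ,
$$
*where $\varepsilon_R\to0$ depends only on $D$, $O$ and the bounded set containing $v$.*

*Proof.* We represent $\mathbb P$ exactly by creating and destroying paths outside the window.

*Step 1: the sources.* Choose $\chi_1,\chi_2\in C_c^\infty(RO)$ by rescaling fixed cutoffs, with $\chi_2=1$ near $R\overline D$ and $\chi_1=1$ near $\operatorname{supp}\chi_2$. Put
$$
\sigma(y',y)=\mathcal L_{y'}\mathcal L_y^*\big[\chi_1(y')\Delta(y',y)\chi_2(y)\big].
$$
Because $\Delta$ is caloric, only terms that differentiate both cutoffs survive. So $\sigma$ is supported in $\operatorname{supp}\nabla\chi_1\times\operatorname{supp}\nabla\chi_2$. Interior estimates for the heat equation on unit cylinders give
$$
|\sigma|\le CR^{-2}\|\Delta\|_\infty .
\tag{2.8}
$$
By (2.4), $K_V\mathcal L=-1$ on test functions supported in $RO$, and likewise for the transpose. Hence
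$$
(\sigma K_V)(y',z)=-\mathcal L_{y'}[\chi_1(y')\Delta(y',z)]\,\chi_2(z),\qquad K_V\sigma K_V=\chi_1\Delta\chi_2 .
\tag{2.9}
$$

Fix finitely many times $t_1,\dots,t_r$. For a bounded function $F$ of the configurations in $RD$ at these times, define
$$
\nu_k(F)=\frac{(-1)^k}{k!}\int\Big\langle F\prod_{l=1}^kc^*(y_l')c(y_l)\Big\rangle_V\prod_{l=1}^k\sigma(y_l',y_l)\,dy_l\,dy_l' .
$$
To insert $F$, write the matrix element as an integral over the intermediate configurations and multiply the integrand by $F$. Thus $\nu_k$ is a signed measure, and $\nu_0$ is the marginal of $\mathbb P_V$.

*Step 2: the total masses.* Both $\Omega$ and the kernels of the propagators are nonnegative. Removing the signs in (2.2) therefore bounds the total mass of $|\nu_k|$:
$$
\|\nu_k\|\le\frac{\|\sigma\|_\infty^k}{k!}M_k,\qquad
M_k=\int_{Q^{2k}}\Big\langle\prod_{l=1}^kb^*(y_l')b(y_l)\Big\rangle_V .
\tag{2.10}
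$$
This bound does not involve $t_1,\dots,t_r$.

Let $I$ be the spatial side of $Q$, a union of $O(R)$ unit intervals, and let $\kappa>0$. By Lemma 2.2, the expectation of $H(t)-\kappa(b(I)+b(I)^*)$ in a unit vector of energy $E$ is at least
$$
\frac E2-\frac CR-C\kappa R(\epsilon+C_\epsilon\sqrt E)\ \ge\ -\frac CR-C\epsilon\kappa R-C_\epsilon'\kappa^2R^2 .
$$
Compress this operator to configurations with at most $n+m$ particles, where the perturbation is bounded. The Dyson series of its propagator, evaluated in $\Omega$, has nonnegative terms. For $k\le m$, the term of order $2k$ is $Z\kappa^{2k}M_k/(k!)^2$. Bound the propagator by the last display, use $Z\ge1$, and let $m\to\infty$. This gives
$$
\sum_{k\ge0}\frac{\kappa^{2k}}{(k!)^2}M_k\le\exp\big(C+C\epsilon\kappa R^2+C_\epsilon''\kappa^2R^3\big).
$$
Set $\kappa=\sqrt s/(\epsilon R^2)$. For $R\ge R_0(\epsilon)$, the exponent is at most $C+C\sqrt s+s/2$. Integration against $e^{-s}ds$ gives
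$$
\sum_{k\ge0}\frac{M_k}{k!}(\epsilon R^2)^{-2k}\le C,
$$
with $C$ independent of $\epsilon$. By (2.8) and (2.10),
$$
\|\nu_k\|\le C\theta^k,\qquad\theta=C\epsilon^2R^2\|\Delta\|_\infty .
\tag{2.11}
$$
It suffices to prove $d_{RD}(\mathbb P,\mathbb P_V)\le C\theta$. This is trivial if $\theta>1/2$, so assume $\theta\le1/2$.

*Step 3: identification.* Let $\nu=\sum_k\nu_k$. Under $\nu_k$ there are at most $r(n+k)$ observed particles. By (2.11), the particle number has an exponential moment under $|\nu|$. Thus $\nu$ equals the marginal of $\mathbb P$ as soon as their correlation functions agree.

By (2.3), the correlation function of $\nu_k$ at $z_1,\dots,z_m$ is an integral of a determinant of $K_V$, with rows $z_i,y_l$ and columns $z_j,y_l'$. Integrating the row $y_l$ against $\sigma(y_l',y_l)$ turns it into $(\sigma K_V)(y_l',\cdot)$. By (2.9), this row vanishes in all columns $y'_{l'}$, because $\chi_2=0$ on $\operatorname{supp}\nabla\chi_1$. The correlation function of $\nu$ is therefore
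$$
\sum_k\frac{(-1)^k}{k!}\int\det\begin{pmatrix}K_V(z_i,z_j)&K_V(z_i,y_{l'}')\\(\sigma K_V)(y_l',z_j)&0\end{pmatrix}dy_1'\cdots dy_k'
=\det\big[(K_V+K_V\sigma K_V)(z_i,z_j)\big].
$$
When the upper left block is invertible, the equality follows from the Schur complement and Fredholm's expansion for a finite rank kernel. Both sides are polynomials in that block, so it holds in general.

By (2.9), the result is the correlation function of $\mathbb P$. The two marginals thus differ by at most $\sum_{k\ge1}\|\nu_k\|\le C\theta$. Now take the supremum over the times. ∎

*Proof of Theorem 1.5.* Apply Proposition 2.3 with $V=0$ to both $\mathbb P$ and $\mathbb P^{\rm sine}$. Use the triangle inequality and let $n\to\infty$. ∎

### 2.4. Contribution from a potential outside the window

Let $D$ be as in Theorem 1.1, and suppose that $\lambda$ is bounded. Call $U\in C_c^\infty(\mathbb C)$ *admissible* if $U(w)=\frac13\Re(\gamma w^3)$ near $\overline D$. Choose a bounded open set $O\supset\overline D$ such that this identity holds near $\overline O$. Put
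$$
v=-2\lambda\nabla^2U,\qquad\varphi(z)=\lambda(U_\eta+iU_\xi)(z/R).
$$
Near $R\overline O$ we have $V=0$ and $\varphi=\varphi_0$. With $\bar\partial=\frac12\partial_x+\frac i4\partial_t$, direct differentiation gives
$$
4i\bar\partial\varphi=V,\qquad\mathcal L(e^{ix}\alpha)=e^{ix}(-4i\bar\partial-\partial_x^2)\alpha
\tag{2.12}
$$
for every smooth $\alpha$.

**Lemma 2.4.** *For large $n$, the difference $K^a-K_V$ is caloric and $O(1/N)$ on $RO\times RO$.*

*Proof.* By (2.4), $K_V-K_n=K_n(V+VK_VV)K_n$. This is caloric away from the support of $V$, which gives the first assertion.

Fix $z'\in RO$ and write $\Theta=\Theta_\varphi(\cdot,z')=2\Re(e^{i(x-x')}\alpha)$, where
$$
\alpha(z)=\frac{e^{\varphi(z)-\varphi(z')}-1}{2\pi i(z-z')}.
$$
Since $\varphi$ is holomorphic within distance $cR$ of $z'$, the function $\alpha$ is smooth. Its derivatives of order $j$ are $O(\lambda(R+|z|)^{-1-j})$. By (2.12),
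$$
4i\bar\partial\alpha=V\Big(\alpha+\frac1{2\pi i(z-z')}\Big).
$$
The potential is real and $O(\lambda/R)$, and $|z-z'|\ge cR$ on its support. Hence (2.1) and (2.12) give
$$
\mathcal L\Theta=-V\big(\Theta+K(\cdot-z')\big)+O\big(\lambda(R+|z|)^{-3}\big).
$$
We have $\Theta=-K*\mathcal L\Theta$, since cutting $\Theta$ off at a large radius $M$ causes an error $O(1/M)$ in this identity. By (2.1), the convolution of $K$ with the remainder is $O(\lambda R^{-2})=O(1/N)$.

For large $n$ we may replace $K$ by $K_n$ on $Q$. Thus $\Xi=\Theta+K_n(\cdot,z')$ satisfies
$$
(1-K_nV)\Xi=K_n(\cdot,z')+e,\qquad\|e\|_\infty=O(1/N)\quad\text{on }Q .
$$
Applying $1+K_VV$ and using (2.4), we obtain
$$
\Xi=K_V(\cdot,z')+e+K_nVe+K_nVK_VVe .
$$

On $Q\times Q$ we have $|K_n(z,y)|\le C/|z-y|$. This gives $|K_nVe|\le C\|e\|_\infty$. By (2.7), the spatial $L^2$ norm of $K_VVe$ at each time is at most $CR^{1/2}\|e\|_\infty$. The spatial $L^2$ norm of $K_n(z,\cdot)$ in $Q$ at time $s$ is at most $C|t-s|^{-1/2}$. Therefore
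$$
|K_nVK_VVe|\le CR^{-1/2}\|e\|_\infty\int_{-LR}^{LR}|t-s|^{-1/2}ds\le C\|e\|_\infty .
$$
So $K_V=K+\Theta_{\varphi_0}+O(1/N)$ on $RO\times RO$, and Lemma 2.1 finishes the proof. ∎

### 2.5. Gaussian fluctuations

Let $\mathfrak h(z)$ be $\#\{j:x_j(t)\le x\}$ minus its mean under $\mathbb P_n$. For $\psi\in C_c^\infty(\mathbb C)$ with $\int\psi\,dA=0$, put
$$
X(\psi)=\int\psi(w)\,\mathfrak h(Rw)\,dA,\qquad
\|\psi\|_{-1}^2=\frac1{4\pi^2}\iint\frac{|\hat\psi(p,q)|^2}{p^2+q^2}\,dp\,dq .
$$
This norm is dual to the Dirichlet norm $\|\nabla g\|_2$. Integration by parts in $\xi$ shows that
$$
X(\partial_\xi v)=-\int\sum_jv\big(R^{-1}x_j(R\eta/2)+i\eta\big)\,d\eta+\text{const}=2Y_V .
\tag{2.13}
$$
The following statement is the usual free field limit, which we prove in the form needed here.

**Lemma 2.5.** *Under $\mathbb P_n$, as first $n\to\infty$ and then $R\to\infty$, the variables $X(\psi)$ converge jointly to centred Gaussians with covariance $\pi^{-1}\langle\cdot,\cdot\rangle_{-1}$.*

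*Proof.* By linearity it suffices to treat one $\psi$. Let $F_{kl}(\eta)$ be the matrix elements of the function $x\mapsto\int_{x/R}^\infty\psi(\xi+i\eta)\,d\xi$ in the basis $e_k$. Then
$$
\operatorname{Var}X(\psi)=\sum_{l<1<k}\iint F_{kl}(\eta)F_{kl}(\eta')\,e^{-R|\eta-\eta'|(k^2-l^2)/2}\,d\eta\,d\eta' .
$$
Integration by parts gives
$$
F_{kl}=\frac1\Lambda\Big(\frac{s_{k-l}}{k-l}-\frac{s_{k+l}}{k+l}\Big),\qquad
s_p(\eta)=\int\psi(\xi+i\eta)\sin(pR\xi+p\Lambda/2)\,d\xi=O((Rp)^{-3}).
$$
The variance is a positive quadratic form in $F$. On the terms with $s_{k+l}$, and on those with $p=k-l>R^{-1/2}$, this form is $O(R^{-3})$. We may discard them.

For each remaining $p$ there are $p\Lambda/\pi$ pairs, and $(k^2-l^2)/2=p(1+O(R^{-1/2}))$. Fourier transformation in $\eta$ gives
$$
\operatorname{Var}X(\psi)=(1+o(1))\frac R{\pi^2\Lambda}\sum_{p\le R^{-1/2}}\int\frac{|\hat s_p(q)|^2}{R^2p^2+q^2}\,dq+o(1).
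$$
Here $|\hat s_p(q)|=\frac12|\hat\psi(Rp,q)\pm\hat\psi(-Rp,q)|$, and the sign alternates along consecutive $p$. The integrand is bounded because $\hat\psi(0)=0$. These Riemann sums converge to $\pi^{-1}\|\psi\|_{-1}^2$.

The functions $\partial_\xi v$ with $v\in C_c^\infty$ are dense in the norm $\|\cdot\|_{-1}$, since a function of finite energy that is independent of $\xi$ is constant. By the variance limit, it remains to prove asymptotic normality for $\psi=\partial_\xi v$.

Let $m\ge3$. By (2.13), the $m$-th cumulant converges as $n\to\infty$ to
$$
-\sum_\varsigma\int\prod_{j=1}^mv(w_j)\,RK\big(R(w_j-w_{\varsigma(j)})\big)\,dA(w_j),
$$
where $\varsigma$ runs over the $m$-cycles. By (2.1), the integrand is bounded by $C\prod_j|w_j-w_{\varsigma(j)}|^{-1}$. This is locally integrable for $m\ge3$, so we may replace $RK(Rw)$ by
$$
\frac{e^{iR\xi}}{2\pi iw}-\frac{e^{-iR\xi}}{2\pi i\bar w}.
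$$
Products containing both kinds of factor tend to zero by the Riemann–Lebesgue lemma. The others cancel, as in Kenyon's work [9], because
$$
\sum_\varsigma\prod_j(w_j-w_{\varsigma(j)})^{-1}=0 .
$$
Indeed, inserting $m$ between neighbours $i,j$ of a cycle on $m-1$ points multiplies the product by $(w_i-w_m)^{-1}-(w_j-w_m)^{-1}$. These factors sum to zero around the cycle. All higher cumulants therefore tend to zero. ∎

### 2.6. The complete asymptotics

*Proof of Theorem 1.1.* Passing to subsequences, assume $\lambda\to\lambda_*\in[0,\infty]$. First let $\lambda_*<\infty$.

Fix an admissible $U$, and let $V$ be as in Section 2.4. For $n$ growing fast enough, Proposition 2.3 and Lemma 2.4 give
$$
d_{RD}(\mathbb P^a,\mathbb P_V)=o(\lambda),\qquad d_{RD}(\mathbb P^{\rm sine},\mathbb P_n)=o(\lambda).
\tag{2.14}
$$
It remains to compare $\mathbb P_V$ with $\mathbb P_n$.

Put $g=U_\xi$ and $Y=X(-\nabla^2g)$. By (2.13), $Y_V=\lambda Y$. The limiting variance of $Y$ is $\pi^{-1}\|\nabla g\|_2^2$. By (2.7), $\mathbb E_ne^{sY}$ is bounded for every fixed real $s$. Consequently
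$$
G=\frac1\lambda\Big(\frac{e^{\lambda Y}}{\mathbb E_ne^{\lambda Y}}-1\Big)
$$
is bounded in $L^2$. Jointly with each $X(\psi)$, it converges in law to the corresponding function of the Gaussian limit of $Y$. For $\lambda_*=0$, that function is the identity.

*Upper bound.* A standard normal law and its shift by $s\ge0$ are at distance $\operatorname{erf}(s/\sqrt8)$. Hence
$$
d_{RD}(\mathbb P_V,\mathbb P_n)\le\frac\lambda2\,\mathbb E_n|G|=(1+o(1))\operatorname{erf}\Big(\frac{\lambda\|\nabla U_\xi\|_2}{\sqrt{8\pi}}\Big).
$$
We claim that the infimum of $\|\nabla U_\xi\|_2^2$ over admissible $U$ is $\mathcal E(D)$.

Let $g_0$ be any function allowed in the definition of $\mathcal E(D)$, and let $U_0$ be admissible. On a convex neighbourhood of $\overline D$, the function $\int_{-\infty}^\xi(g_0-\partial_\xi U_0)$ depends only on $\eta$. Subtracting a test function of $\eta$, we obtain a function $U_1$ that vanishes near $\overline D$. It has compact support in $\eta$ and is independent of $\xi$ on each side for large $|\xi|$.

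Take a cutoff $\chi$ equal to $1$ near $0$, and put $U=U_0+\chi(\xi/M)U_1$. This function is admissible. For large $M$,
$$
U_\xi-g_0=M^{-1}\chi'(\xi/M)U_1
$$
has energy $O(1/M)$. This proves the claim and the upper bound in (1.1).

*Lower bound.* Let $\psi\in C_c^\infty(D)$ satisfy $\int\psi\,dA=0$, $\|\psi\|_{-1}=1$ and $\mu:=\int\psi g\,dA>0$. The paths are continuous and disjoint, and $D$ is connected. So the observations in $RD$ determine the difference of $\mathfrak h$ between any two points of $RD$. They therefore determine $X(\psi)$.

This variable has limiting variance $1/\pi$ and limiting covariance $\mu/\pi$ with $Y$. The event $A=\{X(\psi)>\lambda_*\mu/(2\pi)\}$ gives
$$
d_{RD}(\mathbb P_V,\mathbb P_n)\ge\lambda\,\mathbb E_n[G1_A]=(1+o(1))\operatorname{erf}\Big(\frac{\lambda\mu}{\sqrt{8\pi}}\Big).
$$

By Hilbert space duality, the supremum of $\mu$ is the Dirichlet distance from $g$ to the functions of finite energy that are constant on $D$. Normalise such a function to vanish on $D$. It is then a limit, in the Dirichlet norm, of test functions vanishing near $\overline D$. To see this, dilate it about $0$, truncate its values, apply a logarithmic cutoff at infinity, and mollify. Hence $\sup\mu=\mathcal E(D)^{1/2}$. Together with (2.14), this proves (1.1) for $\lambda_*<\infty$.

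Finally, let $\lambda_*=\infty$. For every fixed $\lambda'$, the window $RD$ eventually contains $\sqrt{\lambda'N}\,D$. Apply the result to the smaller window and let $\lambda'\to\infty$. Since $\mathcal E(D)\ge\int_D|\nabla\Re(\gamma w^2)|^2dA>0$, the distance tends to $1$. ∎

*Proof of Theorem 1.4.* By the same inclusion of windows, it suffices to prove a lower bound $1-C/\lambda^2-o(1)$ for each fixed $\lambda$, with $C$ independent of $\lambda$ and $\mathbb Q$.

Choose $\vartheta\in C_c^\infty(D)$ with integral $1$, and consider
$$
X_0=-\int\sum_j\vartheta_\xi\big(R^{-1}x_j(R\eta/2)+i\eta\big)\,d\eta .
$$
By (2.13), $X_0$ differs from $X(\vartheta_{\xi\xi})$ by its $\mathbb P_n$-mean, which tends to zero as $n\to\infty$. Take $V$ as in the preceding proof. Under $\mathbb P_V$, the variable $X_0$ is asymptotically normal, with variance independent of $\lambda$ and mean
$$
\frac\lambda\pi\int\vartheta_{\xi\xi}\,g\,dA=\frac{2\lambda}\pi\Re\gamma\ne0 .
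$$
By continuity of the paths, the same holds for sufficiently fine Riemann sums of the integral defining $X_0$.

Under $\mathbb Q$, each term of such a sum has mean zero, because $\int\vartheta_\xi\,d\xi=0$. The bound (2.6) is invariant under dilations and holds for every intensity. By Minkowski's inequality, the sums have uniformly bounded variance.

Consider the event that the sum exceeds $\lambda|\Re\gamma|/\pi$ in absolute value. By Chebyshev's inequality, it has probability at most $C/\lambda^2$ under $\mathbb Q$, and at least $1-C/\lambda^2-o(1)$ under $\mathbb P_V$. By (2.14), the latter bound also holds under $\mathbb P^a$. ∎
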